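\documentclass[oneside,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The optimal rate of Gaussian approximation by mosaic random fields with exponential correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close a normalized sum of $n$ independent mosaic random fields can be to its Gaussian limit if the correlation function is prescribed and the mosaic may be chosen freely. The domain is a bounded open set $M\subset\R^d$, $d\geq 2$, the cell values are i.i.d., and the error is the quadratic Wasserstein distance on $L^2(M)$. For the exponential correlation function the best possible order is $n^{-3/(2d+4)}$. The lower bound holds for every measurable random partition into countably many cells. It is attained within the model of Schwab, Schlather and Potthoff by a fixed number of Gaussian excursion sets, whereas a Poisson number of sets, or convex polyhedral cells, force an error of order at least $n^{-1/(2d)}$. For the powered exponential correlation function with exponent $\alpha<1$ the best order is $n^{-1/2+o(1)}$ in every dimension $d\geq2$.
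\end{abstract}

\noindent\emph{Keywords:} Random Mosaic; Central Limit Theorem; Wasserstein Distance; Excursion Set; Simulation

\noindent\emph{MSC:} Primary 60G60; Secondary 60D05, 60F17, 60G15

\section{Introduction}

Cut a set $M\subset\R^d$ at random into cells and give each cell an independent value with mean zero and variance one. The resulting piecewise constant field is a \emph{mosaic random field}. Its correlation at two points is the probability that they share a cell. The normalized sum of $n$ independent copies approaches a Gaussian field with the same correlation function, and this is the basis of a classical simulation method \cite{CD,Lan}. The standard example is the Poisson hyperplane tessellation, which produces the exponential correlation function.

Schwab, Schlather and Potthoff \cite{SSP} obtain a large class of mosaics by superimposing $N$ independent copies of a random closed set $B$. Both $B$ and the law of $N$ are arbitrary. With half-spaces and a compound Poisson $N$ they realize the correlation function $\exp(-\|x-y\|^\alpha)$ on bounded sets for every $\alpha\in(0,1]$. Many different mosaics have the same correlation function, however. This raises the question of how much can be gained from the choice of $B$ and $N$, and whether a mosaic outside their class could do better still.

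In \cite{SSP} the quality of the sum is addressed through the Berry--Esseen theorem for a single marginal. The same criterion guides the design of other simulation methods \cite{AEL,Lan}. It cannot compare mosaics, since with Gaussian cell values every marginal is exactly Gaussian already for $n=1$. We use instead the least root mean square distance in $L^2(M)$ at which the sum can be coupled with the Gaussian field. Upper bounds in this metric are known for sums of random ridge functions on spheres \cite{EMS,Klu}. Lower bounds for couplings go back to Beck \cite{Beck}, who found the obstruction $n^{-1/(2d)}$ for the empirical process indexed by balls. These results concern summands of a given form. We are not aware of an earlier bound that covers all mosaics with a given correlation function, or of an optimal mosaic.

For $d\geq2$, bounded open $M$, i.i.d.\ cell values and the exponential correlation function, we show that the best possible order of the error is
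\[
n^{-3/(2d+4)}.
\]
Theorem \ref{thm:lower} gives the lower bound, with no assumption of stationarity or on the shape of the cells. Theorem \ref{thm:upper} attains it with a mosaic from the class of \cite{SSP}. By Corollary \ref{cor:flat}, the error is at least of order $n^{-1/(2d)}$ if $B$ is a half-space, and also if $N$ is Poisson and $B$ is arbitrary. In the plane, for example, accuracy $\eps$ requires at least of the order of $\eps^{-4}$ Poisson line tessellations, while the optimal number of mosaics is of order $\eps^{-8/3}$. Thus the non-Poisson laws admitted in \cite{SSP} are necessary for the optimal rate within their simple mosaic model, and they also suffice for it. For $\alpha<1$ the optimal exponent jumps to $1/2$, and again half-spaces do not reach it.

The exponent has a geometric explanation. The expansion $e^{-r}=1-r+O(r^2)$ forces a positive proportion of the cell walls to stay within distance $\delta\approx\ell^{3/2}$ of a hyperplane over a length $\ell$. A given plate of thickness $\delta$ and width $\ell$ contains such a wall with probability about $\delta(\delta/\ell)^{d-1}=\delta^{(d+2)/3}$. If this is much smaller than $1/n$, the sum is far from Gaussian at scale $\delta$, and this scale carries a variance of order $\delta$. The optimal mosaic has walls as rough as the correlation function permits. Its upper bound rests on the martingale coupling of Eldan, Mikulincer and Zhai \cite{EMZ}, applied to a martingale that reveals the walls from coarse to fine scales.

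\section{The Model}

Let $d\geq2$ and let $M\subset\R^d$ be bounded, open and nonempty. We write $|\cdot|$ for Lebesgue measure, $B_r(x)$ for the open ball, and $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$.

A \emph{random mosaic} is a jointly measurable random field $(\iota(x),x\in M)$ with values in $\N$. Its cells are the sets $E_i=\{\iota=i\}$, and $x\sim y$ means $\iota(x)=\iota(y)$. Let $(U_i,i\in\N)$ be i.i.d.\ with mean zero and variance one, and independent of $\iota$. The field $Z(x)=U_{\iota(x)}$ has covariance $P(x\sim y)$. For $\alpha\in(0,1]$ let $\cM_\alpha$ be the class of all such fields with
\begin{align}\label{eq:corr}
P(x\sim y)=e^{-\|x-y\|^\alpha},\quad x,y\in M.
\end{align}
A scale parameter can be absorbed into $M$.

The \emph{simple mosaic random field} of \cite{SSP} is built from i.i.d.\ random closed sets $B_1,B_2,\dots$ with the law of $B$ and an independent $\N_0$-valued variable $N$. Two points share a cell if none of $B_1,\dots,B_N$ separates them, that is, contains exactly one of them. Hence
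\begin{align}\label{eq:pgf}
P(x\sim y)=\E\bigl(1-P(B\text{ separates }x,y)\bigr)^N .
\end{align}
Our definition also covers the dead leaves field of \cite{SSP}. It does not cover the random token and mixture fields, whose cell values are not i.i.d.

For $Z\in\cM_\alpha$ let $S_n=n^{-1/2}(Z^{(1)}+\dots+Z^{(n)})$ be the normalized sum of independent copies, and let $G$ be the centered Gaussian field with covariance \eqref{eq:corr}. We study
\[
\Delta_n(Z)=\inf\bigl(\E\|S_n-G\|_{L^2(M)}^2\bigr)^{1/2},
\]
where the infimum is over all couplings of $S_n$ and $G$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $\alpha$ and $M$ and may change from line to line. We write $f\asymp g$ for $cg\leq f\leq Cg$.

We use twice that for $0<p<2$ the Fourier transform of $e^{-\|x\|^p}$, a multiple of an isotropic stable density, satisfies \cite{BG}
\begin{align}\label{eq:stable}
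\bigl(e^{-\|\cdot\|^p}\bigr)^{\wedge}(\xi)\asymp(1+\|\xi\|)^{-d-p}.
\end{align}

\section{Lower Bounds for arbitrary Mosaics}

We first show that nearly flat walls keep $S_n$ away from $G$. Then we show that every mosaic with exponential correlation function has such walls.

Walls are detected by test functions supported on thin plates, in the spirit of curvelets \cite{CaDo}. Fix a radial $\psi\in C_c^\infty(\R^{d-1})$ with support in the ball of radius $1/2$ and integral one. Fix $w\in C_c^\infty((-1/2,1/2))$ which is the $(d+1)$st derivative of a test function and satisfies $\int_{-\infty}^0w=1$. For $0<\delta\leq\ell$, $x\in\R^d$ and $u\in\mathbb S^{d-1}$ set
\[
\phi_{x,u}(x+y)=w\bigl(\langle y,u\rangle/\delta\bigr)\,\psi\bigl(y^\perp/\ell\bigr),\qquad a=\ell^{d-1}\delta,
\]
where $y^\perp$ is the component of $y$ orthogonal to $u$. The support of $\phi_{x,u}$ lies in $B_\ell(x)$. Let $du$ be the uniform probability measure on $\mathbb S^{d-1}$.

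\begin{lemma}\label{lem:plates}
The following holds with constants that do not depend on $\delta$ and $\ell$.
\begin{enumerate}
\item[(a)] $\iint\langle f,\phi_{x,u}\rangle^2\,dx\,du\leq Ca\delta^d\|f\|_2^2$ for all $f\in L^2(\R^d)$.
\item[(b)] $\V\langle G,\phi_{x,u}\rangle\leq Ca\delta^{d+\alpha}$ if $B_\ell(x)\subseteq M$.
\item[(c)] There is $\eps_0\in(0,1)$ such that $\int_H\phi_{x,u}\geq3a/4$ whenever $H=\{y:\langle y,u_0\rangle<r\}$ with $u_0\in\mathbb S^{d-1}$, $|\langle x,u_0\rangle-r|\leq\eps_0\delta$ and $\|u-u_0\|\leq\eps_0\delta/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\hat\phi_{x,u}(\xi)|=a\,|\hat w(\delta\langle\xi,u\rangle)|\,|\hat\psi(\ell\xi^\perp)|$. The function $\hat w$ is bounded and vanishes to order $d+1$ at zero, so $|\hat w(s)|^2\leq C|s|^{d-1}$ for all $s$. The directions $u$ with $\|\xi^\perp\|\leq s\|\xi\|$ have measure at most $Cs^{d-1}$, and $\hat\psi$ decreases rapidly. Hence
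\[
\int|\hat\phi_{0,u}(\xi)|^2du\leq Ca^2(\delta\|\xi\|)^{d-1}(\ell\|\xi\|)^{1-d}=Ca\delta^d,
\]
and (a) follows from Plancherel's theorem in $x$.

By \eqref{eq:stable} the spectral density of $G$ is at most $C|\langle\xi,u\rangle|^{-d-\alpha}$. The variance in (b) is therefore at most $Ca^2\ell^{1-d}\delta^{d+\alpha-1}\int|\hat w(s)|^2|s|^{-d-\alpha}ds$, and the integral is finite.

In (c), the numbers $\langle y,u_0\rangle-r$ and $\langle y-x,u\rangle$ differ by at most $2\eps_0\delta$ for $y\in B_\ell(x)$. So within the support of $\phi_{x,u}$, the half-spaces $H$ and $\{y:\langle y-x,u\rangle<0\}$ differ by a set of volume at most $C\eps_0a$. The integral over the second one equals $a$.
\end{proof}

Let $B_{3\ell}(z)\subseteq M$. We say that the mosaic is \emph{$\delta$-flat at $(z,\ell)$} if there are a cell $E$ and a half-space $H$ such that
\[
\partial H\cap B_\ell(z)\neq\emptyset\quad\text{and}\quad\bigl|(E\triangle H)\cap B_{3\ell}(z)\bigr|<\frac{\ell^{d-1}\delta}{4\|w\|_\infty\|\psi\|_\infty}.
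\]
This is an event, because it suffices to consider countably many half-spaces.

\begin{proposition}\label{pro:test}
Let $Z\in\cM_\alpha$ and $0<\delta\leq\ell$. Suppose that the mosaic is $\delta$-flat at $(z,\ell)$ with probability $q$. Then every coupling of $S_n$ and $G$ satisfies
\begin{align}\label{eq:test}
\E\|S_n-G\|^2_{L^2(B_{3\ell}(z))}\geq c\,q\,\ell^{d-1}\delta-C\ell^d\delta^\alpha\exp\Bigl(-\frac{c\,\ell^{d-1}}{n\,\delta^{d-1+\alpha}}\Bigr).
\end{align}
\end{proposition}

\begin{proof}
Fix $x\in B_{2\ell}(z)$ and $u$, and put
\[
X=\langle S_n,\phi_{x,u}\rangle,\quad X'=\langle G,\phi_{x,u}\rangle,\quad V_{x,u}=\sum_i\Bigl(\int_{E_i}\phi_{x,u}\Bigr)^2,\quad\lambda=\frac{a}{4\sqrt n}.
\]
Given the $n$ mosaics, the second moment of $X$ is $\bar V=n^{-1}\sum_jV_{x,u}^{(j)}$. Since $|X|\leq(|X|-\lambda)_++\lambda$, the conditional second moment of $(|X|-\lambda)_+$ is at least $(\bar V^{1/2}-\lambda)_+^2$. The function $s\mapsto(\sqrt s-\lambda)_+^2$ is convex and vanishes at zero, hence it is superadditive. This gives
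\[
\E(|X|-\lambda)_+^2\geq n\,\E\Bigl(\sqrt{V_{x,u}/n}-\lambda\Bigr)_+^2\geq\frac{a^2}{16}P\bigl(V_{x,u}\geq a^2/4\bigr).
\]
For the Gaussian variable $X'$ with variance $v$ we have $\E(|X'|-\lambda)_+^2\leq ve^{-\lambda^2/(2v)}$, which increases with $v$. Moreover $(|X|-\lambda)_+\leq|X-X'|+(|X'|-\lambda)_+$. With Lemma \ref{lem:plates}(b) we obtain
\begin{align}\label{eq:one}
\frac{a^2}{16}P\bigl(V_{x,u}\geq a^2/4\bigr)\leq2\,\E(X-X')^2+Ca\delta^{d+\alpha}\exp\Bigl(-\frac{ca}{n\delta^{d+\alpha}}\Bigr).
\end{align}

Suppose that the mosaic is $\delta$-flat, with cell $E$ and half-space $H$. Every pair $(x,u)$ as in Lemma \ref{lem:plates}(c) with $x\in B_{2\ell}(z)$ satisfies $\int_E\phi_{x,u}\geq a/2$, and hence $V_{x,u}\geq a^2/4$. These pairs have measure at least $ca(\delta/\ell)^{d-1}=c\delta^d$. The integral of the left side of \eqref{eq:one} over $B_{2\ell}(z)\times\mathbb S^{d-1}$ is thus at least $cqa^2\delta^d$. On the right side apply Lemma \ref{lem:plates}(a) to $f=(S_n-G)\1_{B_{3\ell}(z)}$. Division by $a\delta^d$ yields \eqref{eq:test}.
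\end{proof}

The next proposition derives flat walls from two-point probabilities alone. The principle that a set which meets most lines in half-lines is close to a half-space was developed quantitatively in the Heisenberg group by Cheeger, Kleiner and Naor \cite{CKN}. We need a Euclidean version with a square root dependence on the defect.

\begin{proposition}\label{pro:flat}
There are constants $\Lambda,c,C>0$, depending only on $d$, with the following property. Let a random mosaic satisfy
\begin{align}\label{eq:linear}
\gamma\|x-y\|-b\|x-y\|^2\leq P(x\not\sim y)\leq\gamma\|x-y\|,\quad x,y\in M,
\end{align}
with $\gamma>0$ and $b\geq0$. Let $B_{\Lambda\ell}(z_0)\subseteq M$ and $b\ell\leq c\gamma$. Then there is a point $z$ with $B_{3\ell}(z)\subseteq B_{\Lambda\ell}(z_0)$ such that, with probability at least $c\gamma\ell$, some cell $E$ and some half-space $H$ satisfy
\[
\partial H\cap B_\ell(z)\neq\emptyset\quad\text{and}\quad\bigl|(E\triangle H)\cap B_{3\ell}(z)\bigr|\leq C\sqrt{b/\gamma}\;\ell^{d+1/2}.
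\]
\end{proposition}

\begin{proof}
Take $z_0$ as origin and $\ell$ as unit of length. Then \eqref{eq:linear} holds with $\gamma\ell$ and $\theta=b\ell^2$ in place of $\gamma$ and $b$. Fix a simplex $T\subset\R^{d-1}$ that contains the ball of radius $3$ about the origin. Let $d_0$ be the diameter of $T\times[0,3]$ and fix an integer $L\geq2dd_0+1$. Put $I=[-L-3,L+3]$ and
\[
R=T\times I,\quad R^-=T\times[-L-3,-L],\quad R^+=T\times[L,L+3],
\]
and choose $\Lambda$ with $R\subseteq B_\Lambda(0)$.

Any three points satisfy $\1_{y\not\sim x,\,y\not\sim x'}\leq\1_{x\not\sim y}+\1_{y\not\sim x'}-\1_{x\not\sim x'}$. If $y$ lies between $x$ and $x'$, the linear terms in \eqref{eq:linear} cancel, so that
\begin{align}\label{eq:three}
P(y\not\sim x,\ y\not\sim x')\leq C\theta,\quad x,x'\in R,\ y\in[x,x'].
\end{align}

Let $v$ be a vertex of $T$ and let $E$ be the cell containing $(v,-L)$. Let $A$ be the event that all $2d$ vertices of $R^-$ lie in $E$ and all vertices of $R^+$ lie in one other cell. Comparing each vertex with $(v,-L)$ or $(v,L)$ we get
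\begin{align}\label{eq:PA}
P(A)\geq2L\gamma\ell-4L^2\theta-4dd_0\gamma\ell\geq\gamma\ell,
\end{align}
provided that $4L^2b\ell\leq\gamma$. A convex combination of $j$ vertices lies between a vertex and a convex combination of $j-1$ vertices. Induction on $j$ and \eqref{eq:three} show that
\begin{align}\label{eq:blocks}
P(A,\,y\notin E)\leq C\theta\ \text{ for }y\in R^-,\qquad P(A,\,y\in E)\leq C\theta\ \text{ for }y\in R^+.
\end{align}

We next show that on $A$ the cell $E$ is close to a subgraph. For $x\in T$ let
\[
E_x=\{s\in I:(x,s)\in E\},\quad f(x)=-L+|E_x\cap[-L,L]|,\quad e(x)=\bigl|E_x\triangle[-L-3,f(x))\bigr|.
\]
The sets $[-L,f(x))\setminus E_x$ and $[f(x),L]\cap E_x$ have the same length $e_0$. So $e_0^2$ is at most the area of the set of pairs $-L\leq s<s'\leq L$ with $s\notin E_x$ and $s'\in E_x$. For such a pair, either $(x,-L)\notin E$, or $(x,s)$ is separated from both $(x,-L)$ and $(x,s')$. By \eqref{eq:three}, \eqref{eq:blocks} and Fubini's theorem, $\E\1_Ae_0^2\leq C\theta$. The remainder $e(x)-2e_0$ comes from $R^\pm$. It is at most $6$, and $\E\1_A(e(x)-2e_0)\leq C\theta$ by \eqref{eq:blocks}. Thus
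\begin{align}\label{eq:vertical}
\E\1_Ae(x)^2\leq C\theta,\quad x\in T.
\end{align}

Now we show that $f$ is close to an affine function. Fix $x,x'\in T$ and $p\in[0,1]$, and put
\[
y=(1-p)x+px',\qquad\zeta=(1-p)f(x)+pf(x')-f(y),\qquad r=\frac{|\zeta|}{2L}\leq\min\{1,|\zeta|\}.
\]
For $(s,s')\in I^2$ write $s''=(1-p)s+ps'$. Let $\Sigma$ be the set of pairs for which $(y,s'')$ is separated from both $(x,s)$ and $(x',s')$. By \eqref{eq:three}, $\E|\Sigma|\leq C\theta$.

If $\zeta>0$, consider the square $(f(x)-r,f(x))\times(f(x')-r,f(x'))\subset I^2$. On it we have $s''>f(y)$. Hence $s\in E_x$, $s'\in E_{x'}$ and $s''\notin E_y$, except on a subset of area at most $r\bar e$, where $\bar e=e(x)+e(x')+2e(y)$. The factor $2$ comes from $\max\{p,1-p\}\geq1/2$. If $\zeta<0$, the square $(f(x),f(x)+r)\times(f(x'),f(x')+r)$ gives in the same way $s\notin E_x$, $s'\notin E_{x'}$ and $s''\in E_y$. In both cases the remaining pairs belong to $\Sigma$. Therefore $r^2\leq|\Sigma|+r\bar e$, which implies $r^2\leq2|\Sigma|+\bar e^2$. With \eqref{eq:vertical} we conclude that $\E\1_A\zeta^2\leq C\theta$.

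Let $f_0$ be the affine function that agrees with $f$ at the vertices of $T$. The same induction as for \eqref{eq:blocks} gives $\E\1_A(f(x)-f_0(x))^2\leq C\theta$ for all $x\in T$. For $H=\{(x,s):s<f_0(x)\}$ it follows that
\[
\E\1_A|(E\triangle H)\cap R|^2\leq\E\1_A\Bigl(\int_T\bigl(e+|f-f_0|\bigr)\Bigr)^2\leq C\theta.
\]
By \eqref{eq:PA} and Markov's inequality, $|(E\triangle H)\cap R|\leq C\sqrt{b\ell/\gamma}$ with probability at least $\gamma\ell/2$. This includes the case $b=0$, in which the volume vanishes almost surely on $A$. Since $|f_0(0)|\leq L$, the hyperplane $\partial H$ meets $B_1(z)$ for one of the points $z=(0,j)$, $j=-L,\dots,L$, and $B_3(z)\subseteq R$ for each of them. We choose the most likely of these points and return to the original unit of length.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c=c(d,\alpha,M)>0$ such that for all $Z\in\cM_\alpha$ and all $n\in\N$
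\[
\Delta_n(Z)\geq\begin{cases}c\,n^{-3/(2d+4)},&\alpha=1,\\ c\,n^{-1/2},&0<\alpha<1.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\alpha=1$. Then \eqref{eq:linear} holds with $\gamma=1$ and $b=1/2$. For small $\ell$ the set $M$ contains $c\ell^{-d}$ disjoint balls of radius $\Lambda\ell$. By Proposition \ref{pro:flat}, each contains a ball $B_{3\ell}(z)$ such that the mosaic is $\delta$-flat at $(z,\ell)$ with probability at least $c\ell$. Here $\delta=C_1\ell^{3/2}\leq\ell$ with a constant $C_1=C_1(d)$. Summation of \eqref{eq:test} over these balls yields
\[
\Delta_n(Z)^2\geq\ell^{3/2}\Bigl(c-C\exp\Bigl(-\frac{c}{n\,\ell^{(d+2)/2}}\Bigr)\Bigr).
\]
Take $\ell=\eps n^{-2/(d+2)}$ with a small constant $\eps$. Then $\Delta_n(Z)^2\geq cn^{-3/(d+2)}$.

Let $\alpha<1$. Choose $\eps\leq1$ and $z$ with $B_{2\eps}(z)\subseteq M$, and a vector $y$ of length $\eps n^{-1/\alpha}$. For $x\in B_\eps(z)$ we have $S_n(x+y)=S_n(x)$ with probability at least $e^{-n\|y\|^\alpha}\geq1/e$. The Gaussian variable $G(x+y)-G(x)$ has variance at least $c/n$. So its second moment on any event of probability at least $1/e$ is at least $c/n$. For every coupling and almost every such $x$ this gives
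\[
\E\bigl((S_n-G)(x+y)-(S_n-G)(x)\bigr)^2\geq c/n,
\]
and it remains to integrate over $x$.
\end{proof}

\section{An optimal Mosaic on bounded subsets $M$ of $\R^d$}

Two standard Gaussian variables with correlation $\rho$ have the same sign with probability $1-\arccos(\rho)/\pi$. This probability equals $e^{-r^\alpha}$ if $\rho$ is
\begin{align}\label{eq:F}
F(r)=-\cos\bigl(\pi e^{-r^\alpha}\bigr)=\sum_{j\geq0}a_jr^{j\alpha}=1-\frac{\pi^2}{2}r^{2\alpha}+\frac{\pi^2}{2}r^{3\alpha}+\dots
\end{align}
Inverting this relation is a familiar way to fit excursion sets \cite{Lan}. We need $F$ to be a correlation function only at small distances, and so we may modify it elsewhere, as is done in \cite{Stein} for fractional Brownian surfaces. The first term of \eqref{eq:F} that is not smooth on $\R^d$ has exponent
\[
\nu=3\ \text{ if }\alpha=1,\qquad\nu=2\alpha\ \text{ if }\alpha<1.
\]

\begin{lemma}\label{lem:extension}
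There are $r_0>0$ and an integrable radial correlation function $\Gamma$ on $\R^d$ with $\Gamma(x)=F(\|x\|)$ for $\|x\|\leq r_0$ and $\hat\Gamma(\xi)\geq c(1+\|\xi\|)^{-d-\nu}$. Moreover, there are real numbers $s_j$ such that for every $J>\nu$
\begin{align}\label{eq:expansion}
\hat\Gamma(\xi)=\sum_{j:\,\nu\leq j\alpha<J}s_j\|\xi\|^{-d-j\alpha}+O\bigl(\|\xi\|^{-d-J}\bigr),\quad\|\xi\|\to\infty.
\end{align}
\end{lemma}

\begin{proof}
We use the following estimate. Let $R$ be smooth away from the origin and rapidly decreasing with all derivatives at infinity, and let $p>0$. Then
\begin{align}\label{eq:decay}
|\partial^\beta R(x)|\leq C_\beta\|x\|^{p-|\beta|}\ \text{ for all }\beta\quad\Longrightarrow\quad|\hat R(\xi)|\leq C(1+\|\xi\|)^{-d-p}.
\end{align}
Indeed, in a smooth dyadic partition the piece at $\|x\|\asymp2^{-j}$ contributes at most $C_A2^{-j(d+p)}(1+2^{-j}\|\xi\|)^{-A}$ for every $A$.

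If $\alpha<1$, let $\Psi(r)=\exp(-\pi^2r^{2\alpha}/2)$. If $\alpha=1$, let
\[
\Psi(r)=\eta(1+3r)e^{-3r}+(1-\eta)\exp\Bigl(-\frac{\pi^2r^2}{4(1-\eta)}\Bigr),\qquad\eta=\frac{\pi^2}{18}<1.
\]
In both cases $F-\Psi$ is $r^{\nu+\alpha}$ times an entire function of $r^\alpha$. The Fourier transform of $\Psi(\|x\|)$ is at least $c(1+\|\xi\|)^{-d-\nu}$. For $\alpha<1$ this is \eqref{eq:stable}. For $\alpha=1$ the first summand is a Mat\'ern function, with transform $c(9+\|\xi\|^2)^{-(d+3)/2}$.

Let $\chi\in C_c^\infty(\R^d)$ be radial and equal to one on $B_1(0)$, and set
\[
\Gamma(x)=\Psi(\|x\|)+\chi(x/r_0)\,(F-\Psi)(\|x\|).
\]
The function $r_0^{-\nu-\alpha}\chi(x)(F-\Psi)(r_0\|x\|)$ satisfies \eqref{eq:decay} with $p=\nu$, uniformly in $r_0\leq1$. The transform of the second summand of $\Gamma$ is therefore bounded in modulus by
\[
Cr_0^{d+\nu+\alpha}(1+r_0\|\xi\|)^{-d-\nu}\leq Cr_0^\alpha(1+\|\xi\|)^{-d-\nu}.
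\]
For small $r_0$ the lower bound on $\hat\Gamma$ follows, and with it positive definiteness.

Finally, \eqref{eq:decay} applies with $p=J$ to $\Gamma(x)-\chi(x)\sum_{j\alpha<J}a_j\|x\|^{j\alpha}$. Up to a term that decreases rapidly at infinity, the transform of $\chi(x)\|x\|^p$ is a multiple of $\|\xi\|^{-d-p}$. The multiple is zero if $p$ is an even integer. Since $a_1=0$, this proves \eqref{eq:expansion}.
\end{proof}

We can now define the example. Let $Y^1,\dots,Y^k$ be independent continuous centered stationary Gaussian fields with covariance $\Gamma$, where $k$ is so large that $k^{-1/\alpha}\operatorname{diam}M\leq r_0$. Let $Z_*$ be the simple mosaic random field with standard Gaussian cell values and
\begin{align}\label{eq:example}
N=k,\qquad B_i=\bigl\{x\in M:Y^i(k^{-1/\alpha}x)\geq0\bigr\}.
\end{align}
One set fails to separate $x$ and $y$ with probability $\exp(-\|x-y\|^\alpha/k)$. By \eqref{eq:pgf} we have $Z_*\in\cM_\alpha$.

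Explicitly, $Z_*(x)=Z(k^{-1/\alpha}x)$, where
\[
Z(x)=U_{\{i:\,Y^i(x)\geq0\}},\quad x\in\R^d,
\]
and the $U_I$, $I\subseteq\{1,\dots,k\}$, are independent standard Gaussian variables. Fix a cube $D\supseteq k^{-1/\alpha}M$. Up to a constant factor, $\Delta_n(Z_*)$ is at most the Wasserstein distance on $L^2(D)$ between the normalized sum of $n$ copies of $Z$ and the centered Gaussian field with the covariance of $Z$. To bound this distance we split $Y^i$ into scales.

Fix $m\in\N$, on which constants may depend from now on, and a real radial $h\in C_c^\infty(B_1(0))$ with $\|h\|_2=1$.

\begin{lemma}\label{lem:scales}
There are $\tau\in(0,1]$, a continuous function $\mu(t)\asymp t^{\nu-1}$ on $(0,\tau]$, and a radial function $h_*$ in the Sobolev space $H^{m+d}(\R^d)$ with $\hat h_*>0$, such that the functions
\[
h_t(x)=\begin{cases}t^{-d/2}\mu(t)^{1/2}h(x/t),&0<t\leq\tau,\\ h_*(x),&\tau<t\leq\tau+1,\end{cases}
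\]
satisfy $\Gamma=\int_0^{\tau+1}h_t*h_t\,dt$.
\end{lemma}

\begin{proof}
For $p>0$ we have $\int_0^\infty t^{d+p-1}\hat h(t\xi)^2dt=b(p)\|\xi\|^{-d-p}$ with $b(p)>0$. Take $J=2m+2d+1$ in \eqref{eq:expansion} and put
\[
\mu(t)=\sum_{j:\,\nu\leq j\alpha<J}\frac{s_j}{b(j\alpha)}t^{j\alpha-1}-Lt^{J-1},\qquad R_\tau(\xi)=\hat\Gamma(\xi)-\int_0^\tau t^d\hat h(t\xi)^2\mu(t)\,dt.
\]
For fixed $\tau$, the corresponding integral over $(\tau,\infty)$ decreases rapidly as $\|\xi\|\to\infty$. So we can choose $L$ so large that, for every $\tau$, we have $R_\tau(\xi)\asymp\|\xi\|^{-d-J}$ outside some ball depending on $\tau$.

The leading coefficient in \eqref{eq:expansion} is positive by the lower bound on $\hat\Gamma$. Hence $\mu(t)\asymp t^{\nu-1}$ on some interval $(0,\tau_1]$ with $\tau_1\leq1$. For $\tau\leq\tau_1$ we have $R_\tau\geq R_{\tau_1}>0$ outside a fixed ball. On this ball $R_\tau$ converges uniformly to $\hat\Gamma\geq c$ as $\tau\to0$. Fix $\tau$ with $R_\tau>0$ everywhere and let $\hat h_*=R_\tau^{1/2}$. Then $h_*\in H^{m+d}$ because $J>2(m+d)$.
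\end{proof}

With independent white noises $W^i$ on $\R^d\times(0,\tau+1]$ define
\[
Y_t^i(x)=\int_t^{\tau+1}\!\!\int h_s(x-z)\,W^i(dz,ds),\qquad\sigma_t^2=\int_0^t\|h_s\|_2^2\,ds\asymp t^\nu.
\]
We may take $Y^i=Y_0^i$. For $t>0$ the field $Y_t=(Y_t^1,\dots,Y_t^k)$ is locally in $H^{m+d}$, and hence of class $C^m$. Let $\mathcal F_t$ be generated by the $U_I$ and by the noise at scales $s\geq t$. With the standard Gaussian distribution function $\Phi$ we have
\[
\E\bigl(Z(x)\mid\mathcal F_t\bigr)=\varphi_{\sigma_t}(Y_t(x)),\qquad\varphi_\sigma(y)=\sum_IU_I\prod_{i\in I}\Phi(y_i/\sigma)\prod_{i\notin I}\Phi(-y_i/\sigma).
\]
This is a martingale as $t$ decreases from $\tau+1$ to $0$, and all stochastic integrals below run in this direction. It starts at the Gaussian variable $\bar U=2^{-k}\sum_IU_I$ and converges in $L^2$ to $Z(x)$. It\^o's formula gives
\begin{align}\label{eq:ito}
Z=\bar U+\sum_{i=1}^k\iint v_{t,z,i}\,W^i(dz,dt),\qquad v_{t,z,i}(x)=h_t(x-z)\,\partial_i\varphi_{\sigma_t}(Y_t(x)).
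\end{align}
The quadratic covariation has as its density the random positive operator
\[
Q_t=\sum_{i=1}^k\int v_{t,z,i}\otimes v_{t,z,i}\,dz\quad\text{on }L^2(D).
\]

Let $Q$ be any random positive operator on $L^2(D)$ with $\E\tr Q<\infty$, and let $\bar Q$ be the average of $n$ independent copies. For an orthogonal projection $\Pi$ of finite rank put
\[
\cE_n(Q)=\E\bigl\|(\Pi\bar Q\Pi)^{1/2}-(\Pi\,\E Q\,\Pi)^{1/2}\bigr\|_{HS}^2,
\]
with the Hilbert--Schmidt norm. All our bounds will be uniform in $\Pi$. By Lieb's theorem \cite{Lieb}, the map $(A,A')\mapsto\tr(A^{1/2}A'^{1/2})$ is jointly concave on positive semidefinite matrices. It is also homogeneous of degree one, and thus superadditive. For countable sums of arbitrarily dependent positive operators this implies
\begin{align}\label{eq:sub}
\cE_n\Bigl(\sum_jQ^j\Bigr)\leq\sum_j\cE_n(Q^j).
\end{align}
The coupling in part (a) of the next lemma and the matrix inequality in part (b) are those of \cite[Section 2.1]{EMZ}. We include the short arguments.

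\begin{lemma}\label{lem:coupling}
Let $\vartheta=2m/(2m+d)$.
\begin{enumerate}
\item[(a)] $\Delta_n(Z_*)^2\leq C\sup_\Pi\int_0^{\tau+1}\cE_n(Q_t)\,dt$.
\item[(b)] Always $\cE_n(Q)\leq2\,\E\tr Q$. If $Q=\sum_i\int v_{z,i}\otimes v_{z,i}\,dz$ has operator norm at most $\kappa$ almost surely, and $\E\sum_i\int\|v_{z,i}\|_{H^m(D)}^2dz\leq T$, then
\[
\cE_n(Q)\leq C(\kappa/n)^\vartheta\,T^{1-\vartheta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $n$ copies of the martingale in \eqref{eq:ito}, form their normalized sum and apply $\Pi$. The result is a continuous martingale $X_t$ in the range of $\Pi$. Its covariation density is $A_t=\Pi\bar Q_t\Pi$, and its initial value $X_{\tau+1}$ is Gaussian. Let $P_t$ be the projection onto the kernel of $A_t$, let $A_t^{-1/2}$ be the pseudo-inverse of $A_t^{1/2}$, and let $W'$ be an independent Brownian motion in the range of $\Pi$. By L\'evy's theorem $d\widetilde W_t=A_t^{-1/2}dX_t+P_t\,dW'_t$ defines a Brownian motion, independent of $X_{\tau+1}$, and $dX_t=A_t^{1/2}d\widetilde W_t$. The vector
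\[
X'=X_{\tau+1}+\int(\E A_t)^{1/2}d\widetilde W_t
\]
is Gaussian with the covariance of $X_0$, and $\E\|X_0-X'\|^2=\int\cE_n(Q_t)\,dt$. Removing $\Pi$ changes the Wasserstein distance by at most $2(\E\|Z-\Pi Z\|_2^2)^{1/2}$. This tends to zero as $\Pi$ increases to the identity.

(b) On the range of $\Pi$, let $(a_i,e_i)$ be the eigenpairs of $A=\Pi\bar Q\Pi$. Let $(b_j,f_j)$ be those of $\E A$, with $b_1\geq b_2\geq\dots$ Then
\[
\bigl\|A^{1/2}-(\E A)^{1/2}\bigr\|_{HS}^2=\sum_j\sum_i\bigl(\sqrt{a_i}-\sqrt{b_j}\bigr)^2\langle e_i,f_j\rangle^2.
\]
The inner sum is at most $\langle Af_j,f_j\rangle+b_j$, which has mean $2b_j$. This proves the first claim. If $b_j>0$, then $(\sqrt{a_i}-\sqrt{b_j})^2\leq(a_i-b_j)^2/b_j$. So the inner sum is also at most $\|(A-\E A)f_j\|^2/b_j$, whose mean is at most $\E\|Qf_j\|^2/(nb_j)\leq\kappa/n$. Consequently
\[
\cE_n(Q)\leq p\kappa/n+2\sum_{j>p}b_j,\quad p\in\N_0.
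\]
There is a subspace of $L^2(D)$ of dimension at most $p$ whose distance from every $v$ is at most $C(p+1)^{-m/d}\|v\|_{H^m}$, for instance a space of piecewise polynomials. The $b_j$ do not exceed the corresponding eigenvalues of $\E Q$. The variational principle thus gives $\sum_{j>p}b_j\leq C(p+1)^{-2m/d}T$. Take $p=\lfloor(nT/\kappa)^{1-\vartheta}\rfloor$.
\end{proof}

\begin{theorem}\label{thm:upper}
The simple mosaic random field $Z_*\in\cM_\alpha$ defined by \eqref{eq:example} satisfies, for all $n\in\N$,
\[
\Delta_n(Z_*)\leq\begin{cases}C\,n^{-3/(2d+4)},&\alpha=1,\\ C_\eps\,n^{-1/2+\eps}\ \text{ for every }\eps>0,&0<\alpha<1.\end{cases}
\]
\end{theorem}

\begin{proof}
We split $Q_t$ into pieces, apply Lemma \ref{lem:coupling}(b) to each piece, and add the results by \eqref{eq:sub}. Throughout, $K$ runs through $1,2,4,\dots$, and $A$ is an arbitrarily large exponent. Put $U_*=1+\max_I|U_I|$ and $\sigma=\sigma_t$. For every multi-index $\beta\in\N_0^k$ we have
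\begin{align}\label{eq:phi}
|\partial^\beta\partial_i\varphi_\sigma(y)|\leq C_\beta\,U_*\,\sigma^{-1-|\beta|}\prod_{j:\ j=i\text{ or }\beta_j>0}e^{-y_j^2/(4\sigma^2)}.
\end{align}

\emph{Coarse scales.} Let $t>\tau$, so that $\sigma\geq c$. The variable $K_*=U_*+\max_j\|Y_t^j\|_{C^m(D)}$ has moments of all orders, bounded uniformly in $t$. By \eqref{eq:phi} and the chain rule,
\[
\sum_i\int\|v_{t,z,i}\|_{H^m(D)}^2dz\leq CK_*^{2m+2}\|h_*\|_{H^m}^2.
\]
For the piece $Q_t\1_{K\leq K_*<2K}$ we can therefore take $\kappa=CK^{2m+2}$ and $T=C_AK^{-A}$. Summation over $K$ gives
\begin{align}\label{eq:coarse}
\cE_n(Q_t)\leq Cn^{-\vartheta},\quad\tau<t\leq\tau+1.
\end{align}

\emph{Preparation for fine scales.} Now let $t\leq\tau$, and put $\omega_b=\max\{1,t^{\nu/2-b}\}$. Since $\nu$ is not an even integer,
\[
\V\partial^\beta Y_t^j(x)\leq C+C\int_t^\tau s^{\nu-1-2|\beta|}ds\leq C\omega_{|\beta|}^2,\quad1\leq|\beta|\leq m+d.
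\]
Define
\[
K_z=U_*+\max_j\ \max_{1\leq|\beta|\leq m}\ \omega_{|\beta|}^{-1}\sup_{B_t(z)}|\partial^\beta Y_t^j|.
\]
Sobolev's inequality on $B_t(z)$, together with $t^l\omega_{b+l}\leq\omega_b$, shows that $\E K_z^2\leq C$. As $K_z-1$ is a seminorm of a Gaussian element, all moments of $K_z$ are bounded uniformly in $t$ and $z$.

The Gaussian correlation inequality \cite{Royen} states that two closed convex sets which are symmetric about the origin are nonnegatively correlated under any centered Gaussian measure on a finite-dimensional space. The events $\{K_z\leq K'\}$ are countable intersections of symmetric slabs, so it applies to them by approximation. Passing to complements we get
\begin{align}\label{eq:gci}
\E\bigl(\1_{K_z\geq K}\,\Xi\bigr)\leq P(K_z\geq K)\,\E\,\Xi\leq C_AK^{-A}\,\E\,\Xi
\end{align}
whenever $\Xi$ is a product of variables of the form
\[
\eta_j(x)=\exp\bigl(-Y_t^j(x)^2/(2\sigma^2)\bigr)\qquad\text{or}\qquad\1_{\|\nabla Y_t^j(x)\|\leq r}.
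\]
Indeed, such a product is a mixture of indicators of symmetric convex sets. For fixed $x$, the values $Y_t^j(x)$ and the gradients $\nabla Y_t^j(x)$, $j=1,\dots,k$, are mutually independent by stationarity. Their covariances dominate those at $t=\tau$, which are nondegenerate because $\hat h_*>0$. Hence
\begin{align}\label{eq:small}
\E\eta_j(x)\leq C\sigma,\qquad P\bigl(\|\nabla Y_t^j(x)\|\leq r\bigr)\leq Cr^d.
\end{align}

Since $\mu(t)\asymp\sigma^2/t$, we have $|\partial^\beta h_t|\leq C\sigma t^{-(d+1)/2-|\beta|}$. With \eqref{eq:phi} this gives
\begin{align}\label{eq:v}
v_{t,z,i}(x)^2\leq CU_*^2\,t^{-d-1}\eta_i(x)\,\1_{B_t(z)}(x),
\end{align}
and in particular
\begin{align}\label{eq:trace}
\cE_n(Q_t)\leq2\,\E\tr Q_t\leq C\sigma/t.
\end{align}
For a random set $\mathcal A$ of pairs $(z,i)$, let $Q_t^{\mathcal A}$ be the part of $Q_t$ that comes from $\mathcal A$. We integrate $\langle f,v_{t,z,i}\rangle^2\leq\|v_{t,z,i}\|_2^2\,\|f\1_{B_t(z)}\|_2^2$ over $\mathcal A$ and use \eqref{eq:v}. This bounds the operator norm by
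\begin{align}\label{eq:op}
\|Q_t^{\mathcal A}\|\leq\frac Ct\sup_{(z,i)\in\mathcal A}K_z^2\int_{B_t(z)}\eta_i(x)\,dx.
\end{align}

\emph{Fine scales, $\alpha<1$.} Let $\mathcal A=\{(z,i):K\leq K_z<2K\}$. By \eqref{eq:op} we can take $\kappa=CK^2t^{d-1}$. On $B_t(z)$ the derivatives of order $b\leq m$ of $Y_t^j/\sigma$ are at most $CKt^{-b}$. For $(z,i)\in\mathcal A$ and $|\beta|\leq m$, the chain rule and \eqref{eq:phi} therefore give
\[
|\partial^\beta v_{t,z,i}(x)|^2\leq CK^{2m+2}\,t^{-d-1-2m}\eta_i(x)\,\1_{B_t(z)}(x).
\]
By \eqref{eq:gci} and \eqref{eq:small} we can take $T=C_AK^{-A}\sigma t^{-1-2m}$. Since $d\vartheta=2m(1-\vartheta)$, summation over $K$ yields $\cE_n(Q_t)\leq Cn^{-\vartheta}\sigma^{1-\vartheta}/t$. This is integrable over $(0,\tau]$. With \eqref{eq:coarse} and Lemma \ref{lem:coupling}(a) we obtain $\Delta_n(Z_*)^2\leq Cn^{-\vartheta}$. The law of $Z_*$ does not depend on $m$, and $\vartheta\to1$ as $m\to\infty$. This proves the claim for $\alpha<1$.

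\emph{Fine scales, $\alpha=1$.} Here $\sigma\asymp t^{3/2}$. We choose $m=2d$, so that $\vartheta=4/5$. The function $v_{t,z,i}$ is concentrated on a plate whose thickness depends on the gradient of $Y_t^i$. We therefore split also according to
\[
g_{z,i}=\min\bigl\{1,\ \sqrt t+\|\nabla Y_t^i(z)\|\bigr\}.
\]
For $g\in\{1,\frac12,\frac14,\dots\}$ with $g\geq\sqrt t$ let
\[
\mathcal A=\bigl\{(z,i):K\leq K_z<2K,\ g/2<g_{z,i}\leq g\bigr\}.
\]
These sets partition the pairs $(z,i)$. Let $(z,i)\in\mathcal A$ and $x\in B_t(z)$. As $\omega_1=1$ and $\omega_2=t^{-1/2}$, there is $C_0\geq1$ with
\begin{align}\label{eq:grad}
\|\nabla Y_t^i(x)-\nabla Y_t^i(z)\|\leq C_0K\sqrt t,\qquad\|\nabla Y_t^i(x)\|\leq C_0Kg.
\end{align}

We claim that $\int_{B_t(z)}\eta_i\leq CK\sigma t^{d-1}/g$. If $\|\nabla Y_t^i(z)\|\geq2C_0K\sqrt t$, the derivative of $Y_t^i$ in the direction of $\nabla Y_t^i(z)$ is at least $\|\nabla Y_t^i(z)\|/2\geq g/8$ throughout $B_t(z)$. Each chord in this direction then contributes at most $C\sigma/g$. Otherwise $g\leq CK\sqrt t$, and the trivial bound $Ct^d$ suffices. By \eqref{eq:op} we can thus take
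\begin{align}\label{eq:kappa}
\kappa=CK^3\,t^{-1}\,\sigma t^{d-1}g^{-1}.
\end{align}

We turn to derivatives. Since $g\geq\sqrt t$, we have $1\leq1/t\leq Cg/\sigma$. So each derivative of $h_t$ costs at most a factor $Cg/\sigma$. On $B_t(z)$ the derivatives of order $b\leq m$ of $Y_t^i/\sigma$ are at most $CK(g/\sigma)^b$. For $b=1$ this is \eqref{eq:grad}, and for $b\geq2$ they are at most $CKt^{-b}$. For $j\neq i$ the derivatives of $Y_t^j/\sigma$ are at most $CK\sigma^{-b}$, and by \eqref{eq:phi} every term that contains one of them carries a factor $\eta_j^{1/2}$. Hence, for $|\beta|\leq m$,
\[
|\partial^\beta v_{t,z,i}(x)|^2\leq CK^{2m+2}\,t^{-d-1}\sigma^{-2m}\,\eta_i(x)\Bigl(g^{2m}+\sum_{j\neq i}\eta_j(x)\Bigr)\1_{\|\nabla Y_t^i(x)\|\leq C_0Kg}.
\]
We multiply by $\1_{K_z\geq K}$, take expectations with \eqref{eq:gci} and \eqref{eq:small}, and integrate over $x\in D$ and $z\in B_t(x)$. The result is at most $C_AK^{-A}t^{-1}\sigma^{1-2m}g^d(g^{2m}+\sigma)$. Because $g^{2m}+\sigma\leq Cg^3$, we can take
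\begin{align}\label{eq:T}
T=C_AK^{-A}\,t^{-1}\sigma^{1-4d}g^{d+3}.
\end{align}
Lemma \ref{lem:coupling}(b) with \eqref{eq:kappa}, \eqref{eq:T} and $A=17$ yields
\[
\cE_n(Q_t^{\mathcal A})\leq CK^{-1}g^{(d-1)/5}\,\frac\sigma t\Bigl(\frac{t^{d-1}}{n\sigma^d}\Bigr)^{4/5},
\]
which is summable over $K$ and $g$ because $d\geq2$. Put $t_n=n^{-2/(d+2)}$. Together with \eqref{eq:trace} we have shown
\[
\cE_n(Q_t)\leq Ct^{1/2}\min\bigl\{1,(t_n/t)^{2(d+2)/5}\bigr\},\quad0<t\leq\tau.
\]
Since $2(d+2)/5\geq8/5>3/2$, the integral of the right side is at most $Ct_n^{3/2}=Cn^{-3/(d+2)}$. By \eqref{eq:coarse} the coarse scales add $Cn^{-4/5}$, and $4/5>3/(d+2)$. Lemma \ref{lem:coupling}(a) completes the proof.
\end{proof}

\section{Half-Spaces and Poisson Numbers of Sets}

It remains to compare $Z_*$ with the known constructions. Case (i) of the following corollary covers every simple mosaic generated by half-spaces. In particular it covers the Poisson hyperplane tessellation and the powered exponential model in \cite[Table 1, row 1]{SSP}.

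\begin{corollary}\label{cor:flat}
Let $Z\in\cM_\alpha$ and assume one of the following.
\begin{enumerate}
\item[(i)] Up to a null set, every cell is the intersection of $M$ with a convex polyhedron.
\item[(ii)] $\alpha=1$, and $Z$ is a simple mosaic random field with Poisson distributed $N$ and an arbitrary random closed set $B$.
\end{enumerate}
Then there is $c>0$, depending on $Z$, such that for all $n\geq2$
\[
\Delta_n(Z)\geq\begin{cases}c\,n^{-1/(2d)},&\alpha=1,\\ c\,(n\log n)^{-1/(2(d-1+\alpha))},&0<\alpha<1.\end{cases}
\]
\end{corollary}

\begin{proof}
We first find a fixed pair $(z,\ell)$ at which, with positive probability, the mosaic is $\delta$-flat for all $\delta\leq\ell$.

In case (i) fix a ball in $M$. Since $P(x\sim y)<1$ for $x\neq y$, with positive probability some cell occupies a proportion of this ball strictly between $0$ and $1$. The relative interior of one of its facets then meets the ball. Near such a point the cell agrees almost everywhere with a half-space. So there is a suitable pair $(z,\ell)$ with rational entries, and one of these countably many pairs is suitable with positive probability.

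In case (ii), formula \eqref{eq:pgf} reads $e^{-\|x-y\|}=\exp(-\E N\cdot P(B\text{ separates }x,y))$. Thus the mosaic $\{B,M\setminus B\}$ satisfies \eqref{eq:linear} with $\gamma=1/\E N$ and $b=0$. Proposition \ref{pro:flat} provides $(z,\ell)$ for this mosaic. The same pair works for $Z$, because $N=1$ with positive probability, independently of the sets.

Now \eqref{eq:test} gives, with constants depending on $Z$,
\[
\Delta_n(Z)^2\geq c\delta-C\delta^\alpha\exp\bigl(-c/(n\delta^{d-1+\alpha})\bigr),\quad0<\delta\leq\ell.
\]
Take $\delta=\eps n^{-1/d}$ if $\alpha=1$, and $\delta=\eps(n\log n)^{-1/(d-1+\alpha)}$ if $\alpha<1$. For a small constant $\eps$ the second term is at most half of the first for all $n\geq2$.
\end{proof}

Table \ref{tab} collects the bounds. For every $d\geq2$ and $\alpha\in(0,1]$, the field $Z_*$ improves on the half-space construction by a power of $n$.

\begin{table}[ht]
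\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Mosaic & Bound & $\alpha=1$ & $0<\alpha<1$\\ \hline
arbitrary & lower & $n^{-3/(2d+4)}$ & $n^{-1/2}$\\
excursion sets \eqref{eq:example}, fixed $N$ & upper & $n^{-3/(2d+4)}$ & $n^{-1/2+\eps}$\\
half-spaces, arbitrary $N$ & lower & $n^{-1/(2d)}$ & $(n\log n)^{-1/(2(d-1+\alpha))}$\\
arbitrary sets, Poisson $N$ & lower & $n^{-1/(2d)}$ & \\ \hline
\end{tabular}
\caption{Orders of the bounds on $\Delta_n$ for the correlation function $e^{-\|x-y\|^\alpha}$ on a bounded open subset of $\R^d$, $d\geq2$, with i.i.d.\ cell values. The last three rows refer to simple mosaics.}\label{tab}
\end{table}

These bounds count copies of the mosaic and not operations. Each copy of $Z_*$ is itself built from Gaussian fields, so the example settles what mosaics can achieve but is not a faster algorithm. For $\alpha<1$ we have determined the optimal exponent but not the exact order. The corresponding problem on the sphere is not treated here.

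\begin{thebibliography}{99}

\bibitem{AEL} A.~Alegr\'ia, X.~Emery and C.~Lantu\'ejoul (2020). The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. arXiv:2003.13486.

\bibitem{Beck} J.~Beck (1985). Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{70}, 289--306.

\bibitem{BG} R.~M.~Blumenthal and R.~K.~Getoor (1960). Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} \textbf{95}, 263--273.

\bibitem{CaDo} E.~J.~Cand\`es and D.~L.~Donoho (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Comm. Pure Appl. Math.} \textbf{57}, 219--266.

\bibitem{CKN} J.~Cheeger, B.~Kleiner and A.~Naor (2011). Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. \emph{Acta Math.} \textbf{207}, 291--373.

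\bibitem{CD} J.-P.~Chil\`es and P.~Delfiner (2012). \emph{Geostatistics: Modeling Spatial Uncertainty}, 2nd edn. Wiley.

\bibitem{EMS} R.~Eldan, D.~Mikulincer and T.~Schramm (2021). Non-asymptotic approximations of neural networks by Gaussian processes. arXiv:2102.08668.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} \textbf{48}, 2494--2524. arXiv:1806.09087.

\bibitem{Klu} A.~Klukowski (2021). Rate of convergence of polynomial networks to Gaussian processes. arXiv:2111.03175.

\bibitem{Lan} C.~Lantu\'ejoul (2002). \emph{Geostatistical Simulation: Models and Algorithms}. Springer.

\bibitem{Lieb} E.~H.~Lieb (1973). Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} \textbf{11}, 267--288.

\bibitem{Royen} T.~Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} \textbf{48}, 139--145.

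\bibitem{SSP} D.~Schwab, M.~Schlather and J.~Potthoff (2017). A general class of mosaic random fields. arXiv:1709.01441.

\bibitem{Stein} M.~L.~Stein (2002). Fast and exact simulation of fractional Brownian surfaces. \emph{J. Comput. Graph. Statist.} \textbf{11}, 587--599.

\end{thebibliography}

\end{document}
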